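\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The $S^2$-rank and the Chain Rule for Conditional Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Staic proved that a $d\times\frac{s(s-1)}{2}$ column-stochastic matrix of $S^2$-rank $1$ is a conditional probability matrix, provided that it satisfies a positive dependence condition and a nondegeneracy condition. We give a short proof, with no induction, based on a factorization of the $det^{S^2}$ map. By an additional argument we show that the nondegeneracy condition can be dropped.
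\end{abstract}

\maketitle

\section{Introduction}

Probabilistic properties of a table can often be recognized from the vanishing of its minors. The basic example is independence, which amounts to the vanishing of the $2\times2$ minors of the joint distribution (see \cite{dss}). In \cite{st}, Staic found an analog for the table of conditional probabilities $P(Y=h\mid i<X\leq j)$, where the role of the determinant is played by the map $det^{S^2}$ from \cite{st0}. He showed that such a table has $S^2$-rank $1$. His main theorem \cite[Theorem 4.4]{st} is a converse for column-stochastic matrices that satisfy a positive dependence condition and a nondegeneracy condition.

The proof in \cite{st}, which is the only one we know of, starts from the geometric description of the equation $det^{S^2}=0$ given in \cite{sv}. It then settles the signs of the resulting weights and runs two inductions, one on the number of values of $Y$ and one on the number of values of $X$. In each of them, partial solutions are rescaled, compared and glued.

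In this paper we replace that argument by one identity. The positive dependence condition supplies numbers $r_{i,j}$ that ought to be the probabilities $P(X\leq i\mid X\leq j)$. We show that the value of $det^{S^2}$ on a minor with indices $1<i<j<k$ is $r_{i,j}r_{j,k}-r_{i,k}$ times three $2\times2$ determinants. In the nondegenerate case, $S^2$-rank $1$ therefore forces the chain rule, and the distribution function of $X$ can be written down at once. This proves Staic's theorem as he stated it, directly from the definitions (Theorem \ref{main}). Section \ref{degenerate}, which is not needed for that proof, removes the nondegeneracy condition, a point left open in \cite[Remark 4.5]{st}. Earlier uses of the ideas involved are discussed in Remarks \ref{credit1}, \ref{credit2} and \ref{credit3}.

\section{Preliminaries}

\subsection{The $det^{S^2}$ map}
Take six vectors $u_{i,j}=(\alpha_{i,j},\beta_{i,j})\in\mathbb{R}^2$, where $1\leq i<j\leq4$. We write monomials in their coordinates as words, with the subscripts understood to be $(1,2)$, $(2,3)$, $(3,4)$, $(1,3)$, $(2,4)$, $(1,4)$ in this order. For instance, $\alpha\alpha\alpha\,\beta\beta\beta$ means $\alpha_{1,2}\alpha_{2,3}\alpha_{3,4}\beta_{1,3}\beta_{2,4}\beta_{1,4}$. By definition \cite{st0,st}, $det^{S^2}((u_{i,j}))=A+B$, where
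\begin{align*}
A&=\alpha\alpha\alpha\,\beta\beta\beta+\beta\beta\alpha\,\alpha\alpha\beta+\beta\alpha\beta\,\beta\alpha\alpha
-\beta\beta\beta\,\alpha\alpha\alpha-\alpha\alpha\beta\,\beta\beta\alpha-\alpha\beta\alpha\,\alpha\beta\beta,\\
B&=\alpha\beta\alpha\,\beta\beta\alpha+\alpha\beta\beta\,\alpha\alpha\beta+\beta\alpha\beta\,\alpha\beta\alpha
-\beta\alpha\beta\,\alpha\alpha\beta-\beta\alpha\alpha\,\beta\beta\alpha-\alpha\beta\alpha\,\beta\alpha\beta.
\end{align*}
If $[u,w]$ denotes the ordinary determinant of $u,w\in\mathbb{R}^2$, then
\begin{equation}\label{bracket}
det^{S^2}((u_{i,j}))=[u_{1,2},u_{2,4}]\,[u_{1,3},u_{2,3}]\,[u_{1,4},u_{3,4}]-[u_{1,2},u_{2,3}]\,[u_{1,3},u_{3,4}]\,[u_{1,4},u_{2,4}].
\end{equation}
Indeed, the two products expand to $E+A$ and $E-B$, where $E=\alpha\beta\beta\,\alpha\beta\alpha-\beta\alpha\alpha\,\beta\alpha\beta$.

\begin{remark}\label{credit1}
The right side of \eqref{bracket} is classical. Its vanishing is the condition for six points of a projective line to form a quadrilateral set (see \cite{rg}). For $u_{i,j}=(1,m_{i,j})$ it is, up to sign, Martin's formula for the tree polynomial of $K_4$ \cite[equation (6)]{ma}.
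\end{remark}

\subsection{The $S^2$-rank and conditional probabilities}
Throughout, $s\geq2$ and $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq s}$ is a matrix with columns $v_{i,j}\in\mathbb{R}^d$. The $h$-th coordinate of a vector $v$ is written $v^h$. A \emph{probability vector} is a vector whose coordinates are nonnegative and add up to $1$. The next two notions come from \cite{st}.

\begin{definition}
A \emph{$2$-minor} of $\mathfrak{V}$ is obtained by choosing four indices $x_1<x_2<x_3<x_4$ and restricting the six columns $v_{x_i,x_j}$ to two of the rows. A nonzero matrix $\mathfrak{V}$ has \emph{$S^2$-rank $1$} if $det^{S^2}$ vanishes on all of its $2$-minors.
\end{definition}

\begin{definition}
Let $X$ and $Y$ be random variables with values in $\{2,\dots,s\}$ and $\{1,\dots,d\}$. We call $\mathfrak{V}$ their \emph{conditional probability matrix} if $P(i<X\leq j)>0$ and
$$v_{i,j}^h=P(Y=h\mid i<X\leq j)$$
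for all $1\leq i<j\leq s$ and $1\leq h\leq d$.
\end{definition}

\section{Main Result}

In this section we prove \cite[Theorem 4.4]{st}. The only fact about $det^{S^2}$ that we use is \eqref{bracket}.

\begin{theorem}[Staic]\label{main}
Suppose that $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq s}$ satisfies the following conditions.
\begin{enumerate}
\item Every $v_{i,j}$ is a probability vector in $\mathbb{R}^d$.
\item Whenever $i<j<k$, there are positive numbers $a_{i,j,k}$, $b_{i,j,k}$, $c_{i,j,k}$ with
$$a_{i,j,k}v_{i,j}-b_{i,j,k}v_{i,k}+c_{i,j,k}v_{j,k}=0.$$
\item For every four-element set $Q\subseteq\{1,\dots,s\}$ and every row $h$, there is a row $h'$ such that
$$\operatorname{rank}\begin{bmatrix}
v_{i,j}^h&v_{i,k}^h&v_{j,k}^h\\[2pt]
v_{i,j}^{h'}&v_{i,k}^{h'}&v_{j,k}^{h'}
\end{bmatrix}=2\quad\text{for all } i<j<k \text{ in } Q.$$
\item $\mathfrak{V}$ has $S^2$-rank $1$.
\end{enumerate}
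Then $\mathfrak{V}$ is the conditional probability matrix of two random variables $X$ and $Y$ defined on $(0,1]$ with Lebesgue measure.
\end{theorem}

\begin{proof}
Adding up the coordinates in (2) gives $b_{i,j,k}=a_{i,j,k}+c_{i,j,k}$. So for $1<i<j\leq s$ the number $r_{i,j}=a_{1,i,j}/b_{1,i,j}$ lies in $(0,1)$, and
\begin{equation}\label{mix}
v_{1,j}=r_{i,j}v_{1,i}+(1-r_{i,j})v_{i,j}.
\end{equation}

\emph{Step 1: the chain rule.} Fix $1<i<j<k\leq s$. Given two rows, let $u_{x,y}\in\mathbb{R}^2$ be the restriction of $v_{x,y}$ to those rows. For $x<y$ in $\{i,j,k\}$ put $D_{x,y}=[u_{1,x},u_{x,y}]$. By \eqref{mix} we have $[u_{1,y},u_{x,y}]=r_{x,y}D_{x,y}$. Thus, for the $2$-minor $M$ with these rows and with indices $1,i,j,k$, formula \eqref{bracket} reads
\begin{equation}\label{factor}
det^{S^2}(M)=(r_{i,j}r_{j,k}-r_{i,k})\,D_{i,j}D_{i,k}D_{j,k}.
\end{equation}
By (3) we can choose the rows so that $u_{1,x},u_{1,y},u_{x,y}$ span $\mathbb{R}^2$ for all three pairs $x<y$. Since $u_{1,y}$ is a combination of the other two vectors, this means that $D_{x,y}\neq0$. Now (4) gives
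\begin{equation}\label{chain}
r_{i,k}=r_{i,j}r_{j,k}.
\end{equation}

\emph{Step 2: the distribution function.} Put $F_1=0$, $F_s=1$, and $F_i=r_{i,s}$ for $1<i<s$. Then $F_i=r_{i,j}F_j$ for $1<i<j\leq s$, by \eqref{chain} if $j<s$ and by definition if $j=s$. In particular $0=F_1<F_2<\dots<F_s=1$. Put $p_1=0$ and $p_j=F_jv_{1,j}$ for $j>1$. Then
\begin{equation}\label{points}
p_j-p_i=(F_j-F_i)v_{i,j}\qquad\text{for all }1\leq i<j\leq s.
\end{equation}
For $i=1$ this is the definition of $p_j$, and for $i>1$ it is \eqref{mix} multiplied by $F_j$.

\emph{Step 3: the random variables.} By (1), the numbers
$$p_k^h-p_{k-1}^h=(F_k-F_{k-1})v_{k-1,k}^h\qquad(2\leq k\leq s,\ 1\leq h\leq d)$$
are nonnegative and add up to $1$. Cut $(0,1]$ into intervals of these lengths, possibly empty, and let $(X,Y)=(k,h)$ on the interval indexed by $(k,h)$. Summing over $i<k\leq j$ gives
$$P(i<X\leq j)=F_j-F_i>0,\qquad P(Y=h,\ i<X\leq j)=p_j^h-p_i^h.$$
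By \eqref{points}, $P(Y=h\mid i<X\leq j)=v_{i,j}^h$.
\end{proof}

\begin{remark}
The proof gives the explicit formula $P(X\leq i)=a_{1,i,s}/b_{1,i,s}$ for $1<i<s$. It needs \eqref{chain} only for $k=s$, so it uses just one $2$-minor for each of the $\binom{s-2}{2}$ sets $\{1,i,j,s\}$.
\end{remark}

\begin{remark}\label{credit2}
Step 3 is the standard construction that also ends the proof in \cite{st}. The simplification lies in Steps 1 and 2, which take the place of \cite[Lemma 4.2]{st} and of the theorem from \cite{sv} on which it rests.

Recovering a measure from conditional probabilities that obey multiplicative relations is an old idea (see \cite{cs}). A geometric counterpart of Step 2 appears in \cite[Lemma 3.18]{si}, where a point configuration is rebuilt from its directions and its ratios of distances. Weights are also read off from the coefficients of convex combinations in \cite{bgss} and \cite[Theorem 1]{ho}. Those two results assume that the given vectors do not lie on a line, which excludes probability vectors with $d=2$.
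\end{remark}

\begin{example}
In \cite[Example 3.5]{st} there are two matrices with $d=2$ and $s=4$. With the columns ordered as in Section 2.1, their first rows are
$$(0.5,\ 0.8,\ 0.2,\ 0.7,\ 0.7,\ 0.6)\qquad\text{and}\qquad(0.5,\ 0.75,\ 0.25,\ 0.7,\ 0.65,\ 0.625).$$
For the first one, $(r_{2,3},r_{3,4},r_{2,4})=(\frac13,\frac45,\frac12)$. The chain rule fails, and \eqref{factor} gives
$$det^{S^2}=\left(\tfrac4{15}-\tfrac12\right)(-0.3)(-0.2)(0.5)=-0.007,$$
in agreement with \cite{st}. For the second one, $(r_{2,3},r_{3,4},r_{2,4})=(\frac15,\frac56,\frac16)$. The chain rule holds, and $X$ takes the values $2,3,4$ with probabilities $\frac16,\frac46,\frac16$.
\end{example}

\section{The Degenerate Case}\label{degenerate}

In this section we show that condition (3) can be omitted from Theorem \ref{main}. We keep the numbering of the conditions and the notation of its proof. Equations \eqref{mix} and \eqref{factor} were obtained without (3). Note also that (1), (2) and (4) are preserved when we restrict to a subset of at least two indices.

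We call points $p_1,\dots,p_s\in\mathbb{R}^d$ a \emph{realization} of $\mathfrak{V}$ if $p_j-p_i$ is a positive multiple of $v_{i,j}$ for all $i<j$.

\begin{lemma}\label{distinct}
If $\mathfrak{V}$ satisfies (1), (2) and (4), and the vectors $v_{1,2},\dots,v_{1,s}$ are pairwise distinct, then $\mathfrak{V}$ has a realization.
\end{lemma}

\begin{proof}
By Step 2 it is enough to prove \eqref{chain} for all $1<i<j<k\leq s$. Two distinct probability vectors are linearly independent, so the span $W$ of $v_{1,i},v_{1,j},v_{1,k}$ has dimension $2$ or $3$.

If $\dim W=2$, choose two rows such that the projection onto them is injective on $W$. Then $(1-r_{x,y})D_{x,y}=[u_{1,x},u_{1,y}]\neq0$ for all $x<y$ in $\{i,j,k\}$, and \eqref{chain} follows from \eqref{factor} and (4).

If $\dim W=3$, consider the three vectors $(1-r_{x,y})v_{x,y}=v_{1,y}-r_{x,y}v_{1,x}$, for $x<y$ in $\{i,j,k\}$. They are linearly dependent by (2). Writing them in the basis $v_{1,i},v_{1,j},v_{1,k}$, we get
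\[
0=\det\begin{bmatrix}-r_{i,j}&1&0\\-r_{i,k}&0&1\\0&-r_{j,k}&1\end{bmatrix}=r_{i,k}-r_{i,j}r_{j,k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{general}
A matrix $\mathfrak{V}$ is a conditional probability matrix if and only if it satisfies conditions (1), (2) and (4) of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Necessity is due to Staic \cite[Theorem 3.4]{st}, and can be seen as follows. Condition (1) is clear. If $F_i=P(X\leq i)$, then (2) holds with the coefficients $F_j-F_i$, $F_k-F_i$, $F_k-F_j$. For a $2$-minor with smallest index $m$, equations \eqref{mix} and \eqref{factor} hold with the index $m$ in place of $1$ and with $r_{x,y}=(F_x-F_m)/(F_y-F_m)$. These numbers satisfy \eqref{chain}, which gives (4).

For sufficiency it is enough to find a realization. Indeed, let $F_i$ be the sum of the coordinates of $p_i$. By (1), the $F_i$ are strictly increasing and \eqref{points} holds. After a translation and a positive scaling we have $F_1=0$ and $F_s=1$, and Step 3 applies.

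We find a realization by induction on $s$. If the $v_{1,j}$ are pairwise distinct, which covers $s=2$, we use Lemma \ref{distinct}. If they are all equal, then all columns are equal by \eqref{mix}, and we take $p_j=jv_{1,2}$. Otherwise there are distinct indices $l,m,n>1$ with
$$v_{1,l}=v_{1,m}\neq v_{1,n}.$$
By induction there is a realization $p_2,\dots,p_s$ for the indices $2,\dots,s$. Its points are distinct. For $j>1$ consider the line $L_j=p_j+\mathbb{R}v_{1,j}$ and the open ray $R_j=\{p_j-tv_{1,j}:t>0\}$. We need a point $p_1$ that lies on all the rays.

Any two of the rays meet. Indeed, for $1<i<j$, equation \eqref{mix} gives $p_j-p_i=\mu(v_{1,j}-r_{i,j}v_{1,i})$ for some $\mu>0$, and so
$$p_j-\mu v_{1,j}=p_i-\mu r_{i,j}v_{1,i}\in R_i\cap R_j.$$
Hence $L_i=L_j$ if $v_{1,i}=v_{1,j}$. Otherwise the two lines have exactly one common point, and it lies on both rays. Let $q$ be the common point of $L_l=L_m$ and $L_n$. Since $q\in R_n$ we have $q\neq p_n$, and so $p_n\notin L_l$.

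We claim that $q\in L_j$ for all $j>1$. We may assume that $L_j$ is different from $L_l$ and $L_n$. The line through $p_j$ and $p_n$ is not $L_l$, so it misses one of the points $p_l$, $p_m$, say $p_l$. The vectors $v_{1,j},v_{1,l},v_{1,n}$ are distinct, so Lemma \ref{distinct} gives a realization $p'_1,p'_j,p'_l,p'_n$ for the indices $\{1,j,l,n\}$. After a translation and a positive scaling we have $p'_l=p_l$ and $p'_n=p_n$. Then $p'_j$ lies on the two distinct lines $p_lp_j$ and $p_np_j$, so $p'_j=p_j$. It follows that $p'_1\in L_j\cap L_l\cap L_n$. Thus $p'_1=q$, which proves the claim.

Finally, each $L_j$ is different from at least one of $L_l$ and $L_n$, and meets that line at $q$. Therefore $q\in R_j$, and we take $p_1=q$.
\end{proof}

\begin{remark}\label{credit3}
Placing a point at the intersection of rays, with a condition on triples to make the rays meet and a condition on quadruples to ensure consistency, is a technique used by Sinha \cite[Section 5]{si} for compactified configuration spaces. The geometric part of the proof above is close to his argument, and we claim no novelty for the technique.
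\end{remark}

\begin{thebibliography}{99}

\bibitem{bgss} A. Billot, I. Gilboa, D. Samet, and D. Schmeidler, \emph{Probabilities as similarity-weighted frequencies}, Econometrica \textbf{73} (2005), 1125--1136.

\bibitem{cs} \'A. Cs\'asz\'ar, \emph{Sur la structure des espaces de probabilit\'e conditionnelle}, Acta Math. Acad. Sci. Hungar. \textbf{6} (1955), 337--361.

\bibitem{dss} M. Drton, B. Sturmfels, and S. Sullivant, \emph{Lectures on Algebraic Statistics}, Oberwolfach Seminars \textbf{39}, Birkh\"auser, Basel, 2009.

\bibitem{ho} H. Hamze Bajgiran and H. Owhadi, \emph{Aggregation of models, choices, beliefs, and preferences}, arXiv:2111.11630.

\bibitem{ma} J. L. Martin, \emph{The slopes determined by $n$ points in the plane}, Duke Math. J. \textbf{131} (2006), 119--165; arXiv:math/0302106.

\bibitem{rg} J. Richter-Gebert, \emph{Perspectives on Projective Geometry}, Springer, Heidelberg, 2011.

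\bibitem{si} D. P. Sinha, \emph{Manifold-theoretic compactifications of configuration spaces}, Selecta Math. (N.S.) \textbf{10} (2004), 391--428; arXiv:math/0306385.

\bibitem{st0} M. D. Staic, \emph{The exterior graded Swiss-Cheese operad $\Lambda^{S^2}(V)$} (with an appendix by A. L. Gherman and M. D. Staic), arXiv:2002.00520.

\bibitem{st} M. D. Staic, \emph{Conditional probability matrix and the $S^2$-rank}, arXiv:2205.02183.

\bibitem{sv} M. D. Staic and J. Van Grinsven, \emph{A geometric application for the $det^{S^2}$ map}, Comm. Algebra \textbf{50} (2022), 1106--1117.

\end{thebibliography}

\end{document}
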